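# A SHORT CONVERGENCE PROOF FOR THE BREGMAN-LEGENDRE MULTIDISTANCE PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

Byrne's *multidistance successive generalized projection* (MSGP) algorithm seeks a common point of closed convex sets $C_1,\dots,C_I$ in $R^J$. Each $C_i$ has its own Bregman-Legendre function $f_i$, and meets the interior of its domain. The steps are coupled by a super-coercive Bregman-Legendre function $h$ with $\operatorname{dom}h\subseteq\operatorname{dom}f_i$ and $D_h\ge D_{f_i}$. Byrne proved that if the sets have a common point in $\operatorname{dom}h$, then the iterates converge to such a point, and that for hyperplanes the limit is the one nearest the starting point in the sense of $D_h$.

We give a short proof of this theorem from the axioms. A midpoint identity supplies a substitute for the triangle inequality, valid also at boundary points of the domain. One induction then shows that a cluster point is both feasible and the limit. The proof allows the sets to be used in any order in which each recurs infinitely often.

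## 1. INTRODUCTION

Given closed convex sets $C_1,\dots,C_I$ in $R^J$, the *convex feasibility problem* asks for a point of $C=\bigcap_{i=1}^I C_i$. Bregman [3] solved it by projecting onto the sets in turn, with nearness measured by

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle \tag{1}$$

for a suitable convex function $f$. Bauschke and Borwein [2] introduced the *Bregman-Legendre functions*, for which this method converges even if the order is irregular and $C$ meets $\operatorname{dom}f$ only at its boundary.

Byrne's MSGP algorithm [4] lets the distance change from set to set. Its convergence for Bregman-Legendre functions is Theorem 3.1 of [5]. The proof there rests on a Pythagorean identity for an auxiliary function and on five results, R1–R5, about the limiting behavior of $D_f$, drawn largely from [2]. For every position in the cycle it extracts convergent subsequences of the iterates and of their projections. It then identifies neighboring limits, with cases according to which of them lie on the boundary.

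We know of no simpler published proof of the full theorem. The general results on Bregman monotone sequences in [9] and [10] assume a feasible point in the interior of the domain, which Byrne's theorem does not.

Our proof uses the inequality

$$D_f\Big(z,\frac{z+u}{2}\Big)\le D_f(z,y)+D_f(u,y). \tag{2}$$

Take $z$ to be a cluster point, $y$ a late iterate close to $z$ in Bregman distance, and $u$ the projection of $y$. The right side is small, so $u$ is near $z$, and the set just used must contain $z$. The step therefore cannot increase the Bregman distance to $z$, and the argument repeats. Only one cluster point is ever chosen. We need no boundedness argument or cluster points for the projections, and no comparison of limits around the cycle. The distinction between interior and boundary is made just once, in Lemma 2.1.

The ingredients have precedents. The identity behind (2) is the parallelogram identity used by Csiszár [7] for relative entropy; see [1] for general Bregman distances. Lemma 2.2 is close in spirit to the result of Solodov and Svaiter [13] that convergence consistency is a redundant axiom for Bregman functions. Following the iterates for as long as the sets contain a given cluster point is a device from the study of unrestricted orders [2, 8]. Lemma 2.1, Proposition 3.1 and the argument for hyperplanes are known in substance [2, 5], and are proved here directly. The contribution of this note is the use of (2) to replace the analysis of subsequences by one induction.

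Section 2 contains the definitions and two lemmas. Section 3 proves the theorem, and Section 4 records which hypotheses were used.

## 2. BREGMAN-LEGENDRE FUNCTIONS

Let $f:R^J\to(-\infty,+\infty]$ be closed, proper and convex, and write $U_f=\operatorname{int}\operatorname{dom}f$. We call $f$ a *Legendre function* if $U_f\neq\emptyset$, $f$ is differentiable and strictly convex on $U_f$, and $\|\nabla f(y^n)\|\to+\infty$ whenever points $y^n\in U_f$ converge to a boundary point of $U_f$.

For such an $f$, formula (1) defines $D_f$ on $\operatorname{dom}f\times U_f$. Both $f$ and $\nabla f$ are continuous on $U_f$. If $x\in\operatorname{dom}f$ and $y\in U_f$, then the segment $(x,y]$ lies in $U_f$ [12, Theorem 6.1]. The function $D_f(\cdot,y)$ is convex, nonnegative, and zero only at $y$. Expanding (1) gives the three-point identity [6]

$$D_f(a,y)-D_f(a,b)=D_f(b,y)+\langle\nabla f(b)-\nabla f(y),a-b\rangle \tag{3}$$

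for $a\in\operatorname{dom}f$ and $b,y\in U_f$.

Two standard facts about a Legendre function $f$ are needed to define the algorithm. First, if $f$ is *super-coercive*, meaning that $f(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$, then $\nabla f$ is a bijection of $U_f$ onto $R^J$. Its inverse is $\nabla f^*$, the gradient of the conjugate function [12, Section 26].

Second, if a closed convex set $K$ meets $U_f$ and $y\in U_f$, then $D_f(\cdot,y)$ has a unique minimizer $p=P_K^f(y)$ over $K\cap\operatorname{dom}f$, and $p\in U_f$ [2, Section 3]. The first-order condition at $p$ reads

$$\langle\nabla f(p)-\nabla f(y),c-p\rangle\ge0\qquad\text{for all }c\in K, \tag{4}$$

with equality when $K$ is affine.

A Legendre function is *Bregman-Legendre* if it satisfies the following axioms of [2], in the form used in [5]. All sequences in them lie in $U_f$.

**B1:** The set $\{y\in U_f: D_f(x,y)\le a\}$ is bounded whenever $x\in\operatorname{dom}f$ and $a>0$.

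**B2:** If $x\in\operatorname{dom}f\setminus U_f$, $y^n\to y\notin U_f$ and $\{D_f(x,y^n)\}$ is bounded, then $y\in\operatorname{dom}f$ and $D_f(y,y^n)\to0$.

**B3:** If $u^n\to x$ and $y^n\to y$ with $x,y\in\operatorname{dom}f\setminus U_f$, and $D_f(u^n,y^n)\to0$, then $x=y$.

The axioms enter only through the next lemma.

**Lemma 2.1** *Let $f$ be Bregman-Legendre, let $x\in\operatorname{dom}f$, and let $\{y^n\}\subseteq U_f$.*

*(a) If $\{D_f(x,y^n)\}$ is bounded, then $\liminf_n D_f(y,y^n)=0$ for some $y\in\operatorname{dom}f$.*

*(b) If $D_f(x,y^n)\to0$, then $y^n\to x$.*

**Proof:** In both parts $\{y^n\}$ is bounded, by B1. So it suffices to assume that $y^n\to y$, and to show that $y\in\operatorname{dom}f$, that $D_f(y,y^n)\to0$, and, for (b), that $y=x$. If $y\in U_f$, all three follow from the continuity of $f$ and $\nabla f$ at $y$.

Suppose that $y\notin U_f$, so that $\|\nabla f(y^n)\|\to+\infty$. Whenever $x+w\in\operatorname{dom}f$, the inequality $D_f(x+w,y^n)\ge0$ says that

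$$\langle\nabla f(y^n),w\rangle\le D_f(x,y^n)+f(x+w)-f(x).$$

If $x$ were in $U_f$, taking for $w$ small positive and negative multiples of the coordinate vectors would bound $\nabla f(y^n)$. Hence $x\notin U_f$, and B2 gives $y\in\operatorname{dom}f$ and $D_f(y,y^n)\to0$.

For (b), the points $u^n=x+(y^n-x)/n$ lie in $U_f$ and tend to $x$. By convexity, $D_f(u^n,y^n)\le D_f(x,y^n)\to0$. So B3 gives $y=x$. ∎

The second lemma takes the place of the triangle inequality. Its point $z$ may lie on the boundary.

**Lemma 2.2** *Let $f$ be Bregman-Legendre, let $z\in\operatorname{dom}f$, and let $\varepsilon>0$. There is $\delta>0$ such that, for all $u,y\in U_f$,*

$$D_f(z,y)<\delta\ \text{ and }\ D_f(u,y)<\delta\quad\Longrightarrow\quad\|u-z\|<\varepsilon .$$

**Proof:** By Lemma 2.1(b), there is $\delta>0$ such that every $m\in U_f$ with $D_f(z,m)<2\delta$ satisfies $\|m-z\|<\varepsilon/2$. Take $m=(z+u)/2$, which lies in $U_f$. Expanding (1) gives

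$$D_f(z,y)+D_f(u,y)=D_f(z,m)+D_f(u,m)+2D_f(m,y), \tag{5}$$

and hence (2). So $D_f(z,m)<2\delta$, and $\|u-z\|=2\|m-z\|<\varepsilon$. ∎

## 3. THE MSGP ALGORITHM

**Assumptions and notation:**

The hypotheses are those of [5]. The sets $C_1,\dots,C_I$ are closed and convex, with intersection $C$. The functions $h,f_1,\dots,f_I$ are Bregman-Legendre, $h$ is super-coercive, and $C\cap\operatorname{dom}h\neq\emptyset$. For each $i$ we assume that $\operatorname{dom}h\subseteq\operatorname{dom}f_i$, that $C_i\cap U_{f_i}\neq\emptyset$, and that

$$D_h(x,y)\ge D_{f_i}(x,y)\qquad\text{for all }x\in\operatorname{dom}h,\ y\in U_h. \tag{6}$$

Let $i(0),i(1),\dots$ be a sequence in $\{1,\dots,I\}$ that takes every value infinitely often. The order in [5] is the cyclic one, $i(k)=(k\bmod I)+1$.

**The algorithm:**

**Algorithm 3.1** *Choose $x^0\in U_h$. Given $x^k$, write $i=i(k)$ and set*

$$p^k=P_{C_i}^{f_i}(x^k),\qquad v^k=\nabla f_i(p^k)-\nabla f_i(x^k),\qquad x^{k+1}=\nabla h^*\big(\nabla h(x^k)+v^k\big). \tag{7}$$

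Since $U_h\subseteq U_{f_i}$, the facts recalled in Section 2 show that each step is defined, with $p^k\in C_i\cap U_{f_i}$, $x^{k+1}\in U_h$ and $\nabla h(x^{k+1})-\nabla h(x^k)=v^k$. Put $d_k=D_{f_{i(k)}}(p^k,x^k)$.

**A preliminary result:**

In the following estimate, $c$ need only belong to the set in current use.

**Proposition 3.1** *For every $k$ and every $c\in C_{i(k)}\cap\operatorname{dom}h$,*

$$D_h(c,x^k)-D_h(c,x^{k+1})\ge d_k\ge0. \tag{8}$$

**Proof:** Write $f=f_{i(k)}$. We apply (3) to $h$, then use (6) and (4), and then apply (3) to $f$:

$$\begin{aligned}
D_h(c,x^k)-D_h(c,x^{k+1})&=D_h(x^{k+1},x^k)+\langle v^k,c-x^{k+1}\rangle\\
&\ge D_f(x^{k+1},x^k)+\langle v^k,p^k-x^{k+1}\rangle\\
&=D_f(x^{k+1},p^k)+d_k\ \ge\ d_k .
\end{aligned}$$

This is (8). ∎

**The convergence theorem:**

**Theorem 3.1** *Under the assumptions of this section, the sequence $\{x^k\}$ of Algorithm 3.1 converges to a point $z\in C\cap\operatorname{dom}h$. If every $C_i$ is a hyperplane, or more generally an affine set, then $z$ minimizes $D_h(\cdot,x^0)$ over $C\cap\operatorname{dom}h$. If, in that case, $x^0$ is the global minimizer of $h$, then $z$ minimizes $h$ over $C\cap\operatorname{dom}h$.*

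**Proof:** Fix $c\in C\cap\operatorname{dom}h$. By (8), the sequence $\{D_h(c,x^k)\}$ is nonincreasing and $d_k\to0$. Lemma 2.1(a) provides $z\in\operatorname{dom}h$ with

$$\liminf_k D_h(z,x^k)=0. \tag{9}$$

Let $\varepsilon>0$ be smaller than the Euclidean distance from $z$ to each $C_i$ that does not contain $z$. Choose one $\delta$ that serves in Lemma 2.2 for all of $f_1,\dots,f_I$. Then choose $N$ such that $D_h(z,x^N)<\delta$ and $d_k<\delta$ for all $k\ge N$.

Suppose that $k\ge N$ and $D_h(z,x^k)<\delta$. By (6), also $D_{f_{i(k)}}(z,x^k)<\delta$. Lemma 2.2, with $y=x^k$ and with $u=x^k$ or $u=p^k$, gives

$$\|x^k-z\|<\varepsilon\qquad\text{and}\qquad\|p^k-z\|<\varepsilon .$$

Since $p^k\in C_{i(k)}$, the choice of $\varepsilon$ forces $z\in C_{i(k)}$. So (8) applies to $z$, and $D_h(z,x^{k+1})<\delta$.

By induction, $\|x^k-z\|<\varepsilon$ and $z\in C_{i(k)}$ for all $k\ge N$. Every index recurs, so $z\in C$. Since $\varepsilon$ can be taken arbitrarily small, $x^k\to z$.

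Now let the sets be affine, and let $c\in C\cap\operatorname{dom}h$ be arbitrary. Equality in (4), at $c$ and at $z$, gives $\langle v^k,c-z\rangle=0$ for all $k$. Therefore

$$D_h(c,x^k)-D_h(z,x^k)=h(c)-h(z)-\langle\nabla h(x^k),c-z\rangle$$

does not depend on $k$. It is at least $-D_h(z,x^k)$ for every $k$, so it is nonnegative by (9). Taking $k=0$ gives $D_h(c,x^0)\ge D_h(z,x^0)$.

Finally, if $x^0$ minimizes $h$, then $\nabla h(x^0)=0$ and $D_h(\cdot,x^0)=h-h(x^0)$. This gives the last assertion. ∎

## 4. THE HYPOTHESES USED

Part (a) of Lemma 2.1 was applied only to $h$. Part (b) was applied only to the $f_i$, through Lemma 2.2. Thus Theorem 3.1 remains true if the Bregman-Legendre hypothesis is replaced by the requirement that $h$ be Legendre with property (a) and that each $f_i$ be Legendre with property (b), the other assumptions of Section 3 being kept.

Property (b) is strictly weaker than the Bregman-Legendre axioms. For example, the function $-\sqrt{1-\|x\|^2}$ on the closed unit disk has property (b) but violates B2; see Lemma 5 and Section 2.1 of [11].

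## SUMMARY

Under Byrne's hypotheses, the convergence of the MSGP algorithm follows from the descent estimate (8), the existence of a point $z$ satisfying (9), and the midpoint inequality (2). Once a late iterate is close to $z$ in Bregman distance, every later step uses a set containing $z$ and keeps the iterates close. This gives feasibility and convergence together, for any order in which each set recurs infinitely often.

## REFERENCES

1. A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, Clustering with Bregman divergences, *Journal of Machine Learning Research* **6** (2005) 1705–1749.
2. H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis* **4** (1997) 27–67.
3. L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Computational Mathematics and Mathematical Physics* **7** (1967) 200–217.
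4. C. L. Byrne, Iterative projection onto convex sets using multiple Bregman distances, *Inverse Problems* **15** (1999) 1295–1313.
5. C. Byrne, Bregman-Legendre multidistance projection algorithms for convex feasibility and optimization, *in* D. Butnariu, Y. Censor and S. Reich (Editors), *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications* (Elsevier, Amsterdam, 2001).
6. G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization* **3** (1993) 538–543.
7. I. Csiszár, I-divergence geometry of probability distributions and minimization problems, *Annals of Probability* **3** (1975) 146–158.
8. L. Elsner, I. Koltracht and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numerische Mathematik* **62** (1992) 305–319.
9. V. Kostic and S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704 (2021).
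10. Q. V. Nguyen, Variable quasi-Bregman monotone sequences, arXiv:1505.04460 (2015).
11. E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689 (2023).
12. R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, New Jersey, 1970).
13. M. V. Solodov and B. F. Svaiter, An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions, *Mathematics of Operations Research* **25** (2000) 214–230.
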